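# Fear of Conversion and the Robustness of Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who changes models when the Bayes factor crosses a threshold $\alpha>1$ may foresee that she will do so. While she believes her current model, she regards a switch as a mistake. This paper asks whether her efforts to avoid it protect a wrong model. I consider finite, identifiable initial models with unique optimal actions, in environments with continuous outcomes and payoffs unbounded in both directions. With at least three actions, a model's worst-case survival probability tends to $\max\{0,1-1/(\alpha p^*)\}$ as the agent becomes patient, where $p^*$ is its prior weight on the true data-generating process. Every such misspecified model can therefore be dislodged with probability close to one, even if it is self-confirming. Patience alone does not have this effect. At any fixed discount factor, a payoff-weighted form of prior tightness guarantees survival with positive probability. For models with a single prediction, this condition is also necessary, apart from a boundary case.

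## 1 Introduction

People who are open to changing their minds often know it. A manager who will adopt a consultant's theory if it forecasts better can foresee how she would then run the firm. As long as she believes her own theory, she expects such a conversion only after unlucky data, and she has a reason to choose actions that make it less likely. Does this fear of conversion protect a wrong model?

I study this question in the framework of Ba (2025). An agent holds one of two models and switches when the Bayes factor favors the other by more than $\alpha$. Ba shows that a misspecified model can be *globally robust*: it survives every competing model with positive probability. In the absence of learning traps, this happens exactly when the prior puts weight at least $1/\alpha$ on parameters that support self-confirming equilibria. Her agent is *naive*, in that she plans as if she will keep her current model forever. I keep the switching rule and make the agent *sophisticated*: she believes her current model, but she understands when she will switch and what she will do afterward.

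One might expect sophistication to entrench a model, since the agent now works to keep it. The difficulty is that she uses the model itself to judge which actions are safe. A competing model can make her usual action look dangerous and an action she misunderstands look safe. In defending her model, she then collects the data that refute it.

Table 1 summarizes the results. They concern identifiable initial models with unique optimal actions, and the negative results use continuous outcomes and unbounded payoffs. Theorem 1 gives a sufficient condition for global robustness. It discounts the prior weight of a self-confirming parameter when an action that would refute it looks cheap relative to the worst action. If a model with a single prediction strictly violates the condition, some competing model replaces it almost surely.

Theorem 2, the main result, concerns the probability of survival. With at least three actions and a patient agent, every misspecified model in this class is dislodged with probability close to one by a small perturbation of itself. This holds for every $\alpha>1$ and every prior. For correctly specified models, the worst-case survival probability has a closed form that does not depend on patience.

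| Agent | Survives each competing model with positive probability | Survival probability is bounded away from zero over all competing models and discount factors |
|---|---|---|
| Naive | iff self-confirming weight $\ge 1/\alpha$ (Ba, 2025) | if self-confirming weight $>1/\alpha$ |
| Sophisticated | if discounted self-confirming weight $>1/\alpha$ | iff weight on the truth $>1/\alpha$ (three or more actions) |

*Table 1: Summary of results, under the assumptions of Section 3.*

Section 2 gives an example, Section 3 sets up the framework, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

**Related Literature.** The closest paper is Ba (2025). She notes that her agent does not anticipate switches and does not experiment to tell models apart (Ba, 2025, Section 6; Ba, 2022, Section 2.5), and her results maintain that assumption. Two devices used below are hers. One combines Ville's inequality with a change of measure to prove survival. The other defeats a model by tilting it toward the truth.

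Other accounts of which misspecifications persist include Cho and Kasa (2015), Gagnon-Bartsch, Rabin, and Schwartzstein (2023), and Fudenberg and Lanzani (2023). Jin (2026) studies Bayes-factor switching with a continuum of parameters, where a complexity penalty determines the winner. Kaji, Kandori, and Yamamoto (2026) show that small, continuing adjustments of actions can overturn incorrect equilibria of a correctly specified learner. Here actions and parameters are finite, and the force at work is strategic.

Patience eliminates non-Nash steady states in Fudenberg and Levine (1993) and changes misspecified learning in Fudenberg, Romanyuk, and Strack (2017). Those agents experiment because they are uncertain. My results apply even to an agent who is certain of her model.

Treating a sophisticated agent as several selves goes back to Strotz (1955). Carrillo and Mariotti (2000) show that one self may avoid information in order to control another. In Che and Kartik (2009) and Hirsch (2016), a party seeks evidence that it expects to persuade someone with a different prior. Related motives appear here, and the contribution is to determine their effect on robustness against all competing models.

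## 2 Motivating Example

Take the artist in Ba (2025). She chooses effort $a\in\{0,1,2\}$ at cost $a(a+0.5)$. Her sales equal $(a+\text{ability})\times\text{demand}$ plus standard normal noise. Table 2 lists the truth and two misspecified models, each with a single prediction.

| | Ability, demand | Mean sales at $a=0,1,2$ | Mean payoff at $a=0,1,2$ |
|---|---|---|---|
| Truth | 1, 2 | 2, 4, 6 | 2, 2.5, 1 |
| Overconfident | 2, 1 | 2, 3, 4 | 2, 1.5, −1 |
| Underconfident | 0, 4 | 0, 4, 8 | 0, 2.5, 3 |

*Table 2: The artist's models.*

A naive overconfident artist chooses effort 0, where her forecast is right. She keeps her model forever with probability at least $1-1/\alpha$, whatever the competing model. A naive underconfident artist chooses effort 2, where her forecast is wrong. Her model survives no correctly specified competitor.

Now let the artist be sophisticated, with discount factor $\delta$. Confront the overconfident artist with a competing model that stakes almost everything on certain sales figures at effort 0. These figures have probability just below $1/\alpha$. If they occur, she is converted and chooses effort 2 for a long time, which she currently believes would cost her 3 per period. Effort 0 thus has an expected cost of about $3\delta/\alpha$ per period. Effort 1 costs only 0.5 and avoids the bet. If $\alpha<6\delta$, she retreats to effort 1, where her forecast is wrong.

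Proposition 1 makes this argument exact. When $\alpha<6\delta$, some correctly specified competitor replaces overconfidence with probability one. Under the same condition, another correctly specified competitor drives the underconfident artist to effort 1. There her forecast is right, so underconfidence survives with probability one.

When $\alpha>6\delta$, overconfidence remains globally robust by Theorem 1. Even so, Theorem 2 shows that its survival probability can be driven toward zero as the artist becomes patient.

## 3 Framework

### 3.1 Basic Setup

**Objective Environment.** In each period $t=0,1,\dots$, the agent takes an action $a_t$ from a finite set $\mathcal A$ with $|\mathcal A|\ge2$. She observes $y_t\in\mathbb R^d$ and receives $u(a_t,y_t)$. The outcome has a positive, continuous density $q^*(\cdot|a_t)$ under which $u(a_t,\cdot)$ is integrable. I maintain the following assumption.

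**Assumption 1.** *For each action $a$, the function $u(a,\cdot)$ is continuous and unbounded above and below.*

**Subjective Models.** A *data-generating process* (DGP) $q$ specifies a positive, continuous density $q(\cdot|a)$ for each action. I require that $u(a,\cdot)$ be integrable under $q(\cdot|a)$ and that $\ln(q/q^*)$ be square integrable under $q^*(\cdot|a)$. Write $u_q(a)$ for the expected payoff of $a$ and $\Delta_q(a)=\max_{a'}u_q(a')-u_q(a)$ for its perceived cost. A DGP is *right* about $a$ if $q(\cdot|a)=q^*(\cdot|a)$, and *wrong* about $a$ otherwise.

A *model* is a finite set of DGPs with a full-support prior. The initial model $\theta$ has prior $\pi$ and typical element $\omega$, with densities $q_\omega$. Let $p^*$ be its prior weight on $q^*$. The model is *misspecified* if $p^*=0$.

**Definition 1.** Model $\theta$ is *regular* if any two of its DGPs differ at every action, and each $\omega\in\theta$ has a unique optimal action $a(\omega)$.

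Let $C^\theta$ be the set of $\omega\in\theta$ that are right about $a(\omega)$. These DGPs support self-confirming equilibria. A regular model has no traps in Ba's sense. Her Theorem 2 then says that it is globally robust for a naive agent if and only if $\pi(C^\theta)\ge1/\alpha$. The competing model $\theta'$ need not be regular.

### 3.2 The Sophisticated Switcher's Problem

Let $h_t$ be the history before period $t$, and let $\ell_t(q)=\prod_{s<t}q(y_s|a_s)$. The likelihood of a model is the prior average of the likelihoods of its DGPs. The Bayes factor is $\lambda_t=\ell_t(\theta')/\ell_t(\theta)$. Given $\alpha>1$, the model in use is $m_0=\theta$ and

$$
m_t=\begin{cases}\theta'&\text{if }\lambda_t>\alpha,\\ \theta&\text{if }\lambda_t<1/\alpha,\\ m_{t-1}&\text{otherwise.}\end{cases}
$$

The agent consists of a $\theta$-self and a $\theta'$-self. The self whose model is in use is *in control* and chooses the action. Each self maximizes the expectation of $(1-\delta)\sum_{i\ge0}\delta^iu(a_{t+i},y_{t+i})$ under her own model and its current posterior, where $\delta\in(0,1)$.

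**Definition 2.** A measurable map $\sigma$ from histories to mixed actions is an *equilibrium* if there is no history after which a self gains by changing $\sigma$ at the histories where she is in control.

An equilibrium always exists (Lemma 1). A *naive* agent instead follows, while she holds a model, a policy that would be optimal if she held it forever.

Given a strategy, $\mathbb P^q$ is the distribution of histories when outcomes follow $q$, and $\mathbb P^*=\mathbb P^{q^*}$.

### 3.3 Persistence and Robustness

Model $\theta$ *survives* if $m_t=\theta$ for all large $t$.

**Definition 3.** Model $\theta$ is *globally robust at $\delta$* if it survives with positive $\mathbb P^*$-probability against every competing model, in every equilibrium. Its *worst-case survival probability* is

$$
S(\delta)=\inf_{\theta'}\ \sup_{\sigma\text{ an equilibrium}}\ \mathbb P^*(\theta\text{ survives}).
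$$

Every bound below holds in all equilibria, so the choice among equilibria plays no role.

### 3.4 Discussion of Assumptions

**Why does the agent resist a switch?** As in Ba (2025), she acts on one model at a time and does not average across models. The switching rule describes how evidence affects her, and she cannot suspend it. The only change is that she foresees its consequences.

**Why unbounded payoffs?** Assumption 1 holds when the payoff is a real-valued outcome minus a cost, as in Section 2. It lets a competing model recommend a different action on the strength of rare, extreme outcomes. It is used only to construct competing models. Some such assumption is needed: if one action paid more than the others whatever the outcomes, no competing model could affect behavior.

## 4 Main Results

### 4.1 When Are Models Robust?

For $\omega\in\theta$, define

$$
\overline\Delta_\omega=\max_a\Delta_\omega(a),\qquad
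\underline\Delta_\omega=\min\{\Delta_\omega(a):\omega\text{ is wrong about }a\},\qquad
\psi_\delta(\omega)=\min\Big\{1,\frac{\underline\Delta_\omega}{\delta\overline\Delta_\omega}\Big\},
$$

with $\min\emptyset=\infty$. The weight $\psi_\delta$ compares the cheapest way to refute $\omega$ with the worst that a conversion can do. For a regular model, it is positive exactly on $C^\theta$.

**Theorem 1.** *Let $\theta$ be regular and $\delta\in(0,1)$.*

*(i) If $\sum_{\omega\in\theta}\pi(\omega)\psi_\delta(\omega)>1/\alpha$, then $\theta$ is globally robust at $\delta$.*

*(ii) If $\theta=\{\omega\}$ and $\psi_\delta(\omega)<1/\alpha$, then some competing model permanently replaces $\theta$ with probability one, in every equilibrium.*

If $\delta$ is small or there are only two actions, $\psi_\delta$ is the indicator of $C^\theta$. Part (i) then gives Ba's condition with a strict inequality. In general, payoffs matter. A self-confirming model with a single DGP is globally robust for a naive agent at every threshold. For a sophisticated agent, it is globally robust when $\alpha\underline\Delta_\omega>\delta\overline\Delta_\omega$, and it is not when the reverse strict inequality holds.

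Part (i) rests on a limit to what a competing model can threaten. At Bayes factor $\lambda$, the $\theta$-self assigns probability at most $\lambda/\alpha$ to ever being converted. Once she is nearly sure of $\omega$, she will pay no more than $\delta\overline\Delta_\omega\lambda/\alpha$ per period to avoid it. Part (ii) follows from the next result, which shows that this limit can be approached.

**Proposition 1.** *Let $\theta=\{\omega\}$, and let action $b$ satisfy $\alpha\Delta_\omega(b)<\delta\overline\Delta_\omega$. Let $\hat q$ be a DGP such that either $b$ is optimal under $\hat q$, or $\hat q(\cdot|b)=q_\omega(\cdot|b)$. Then there is a competing model containing $\hat q$ against which the agent plays $b$ in every period, in every equilibrium.*

Taking $\hat q=q^*$ and $b=1$ gives both claims about the case $\alpha<6\delta$ in Section 2. The second shows that a model with no self-confirming equilibrium can survive a correctly specified competitor. For a naive agent this is impossible (Ba, 2025, Lemma 1).

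### 4.2 How Likely Are Models to Survive?

Global robustness asks only for a positive probability. For a naive agent, strict prior tightness delivers a uniform bound.

**Proposition 2.** *Let $\theta$ be regular with $\pi(C^\theta)>1/\alpha$. There is $\underline s>0$ such that a naive agent keeps $\theta$ forever with probability at least $\underline s$, for every competing model and every $\delta$.*

With sophistication, self-confirmation no longer provides such a guarantee.

**Theorem 2.** *Let $\theta$ be regular.*

*(i) If $\theta$ is misspecified and $|\mathcal A|\ge3$, then $S(\delta)\to0$ as $\delta\to1$. The competing models can be obtained by keeping the prior and perturbing each DGP of $\theta$ by an amount that tends to zero in total variation.*

*(ii) If $\theta$ is correctly specified, then $S(\delta)=\max\{0,\,1-1/(\alpha p^*)\}$ for every $\delta$.*

**Corollary 1.** *If $\theta$ is regular and $|\mathcal A|\ge3$, then $\inf_\delta S(\delta)>0$ if and only if $p^*>1/\alpha$.*

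Up to the boundary case, this is the condition that Ba obtains when data are exogenous. In this sense, sophistication and patience together remove the protection that endogenous data give to misspecified models.

Part (i) needs a different mechanism from Proposition 1, because for large $\alpha$ no threat justifies a permanent retreat. The competing model instead offers what looks like a temporary one. Suppose the agent is nearly sure of some $\omega\in C^\theta$. The perturbation of $\omega$ has three features:

1. It recommends a *penalty action* $c$ that $\omega$ dislikes. The two DGPs nearly agree at $c$, so she expects a conversion to last.
2. Each use of her preferred action carries a small risk of immediate conversion.
3. At a *test action* $b$, about which $\omega$ is wrong, it makes a small bet that loses steadily under $\omega$ and gains steadily under the truth.

She expects a spell of $b$ to discredit the competing model at almost no risk, and patience makes the spell cheap. In fact each use of $b$ tends to raise the Bayes factor. She attributes this to bad luck, and she does not return to her preferred action even at the edge of the threshold.

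With several DGPs, her posterior may move among them, and the proof does not solve for her behavior at such beliefs. It shows instead that she can remain unsure of $\omega$ for long only by often taking actions about which $\omega$ is wrong. Those actions also help the competing model.

## 5 Concluding Remarks

A self-confirming model survives because its holder has no reason to take the actions that would refute it. Anticipating a change of mind can supply that reason, even to an agent who has no doubts.

Several questions remain open. The condition in Theorem 1 is shown to be necessary only for models with one DGP. Theorem 2(i) does not cover two actions, bounded payoffs, or finite outcome spaces. Finally, the competing models constructed here depend on the true DGP and the discount factor, as the definition of robustness permits. I do not know whether a challenger who knows only the agent's model and preferences can do as well.

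## A Auxiliary Definitions and Results

### A.1 Underlying Probability Space

To generate $\mathbb P^q$, draw for each action $a$ an i.i.d. sequence $y_{a,1},y_{a,2},\dots$ from $q(\cdot|a)$, and let the $i$th use of $a$ produce $y_{a,i}$. The *$q$-loss* of a strategy at $h_t$ is

$$
(1-\delta)\,\mathbb E^q\Big[\sum_{i\ge0}\delta^i\Delta_q(a_{t+i})\,\Big|\,h_t\Big].
$$

The $q$-loss of an action is that of taking the action and then following the equilibrium. I use Lévy's zero–one law and three standard facts.

**(F1)** Under any strategy, $\ell_t(q')/\ell_t(q)$ is a $\mathbb P^q$-martingale, and the same holds with mixtures of DGPs in place of $q'$ and $q$. Ville's inequality states that a nonnegative supermartingale $X$ satisfies $\mathbb P(\sup_tX_t\ge x)\le\mathbb EX_0/x$.

**(F2)** If $\omega$ is right about every action in $I$, then $\mathbb P^\omega$ and $\mathbb P^*$ are equivalent on the event $\{a_t\in I\text{ for all }t\ge s\}$, with density $\ell_s(\omega)/\ell_s(q^*)$.

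**(F3)** Suppose that the self in control has posterior odds at most $z$ against a DGP $q$ in her model. Then any action she takes with positive probability in equilibrium has $q$-loss at most that of any deviation plus $Cz$. Here $C$ is the range of the expected payoffs in her model.

### A.2 Useful Lemmas

**Lemma 1.** *An equilibrium exists.*

*Proof.* Consider the stochastic game whose state is the history, in which only the self in control has a choice. Let outcomes follow the predictive distribution of the equal mixture of the two models. Let each self's stage payoff be her own expected flow payoff, multiplied by $2/(1+\lambda_t)$ for the $\theta$-self and by $2\lambda_t/(1+\lambda_t)$ for the $\theta'$-self. These factors are the densities of the selves' measures with respect to the mixture. At every history, continuation payoffs are therefore positive multiples of those in Definition 2.

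A discounted stochastic game with finitely many players, a standard Borel state space, finite action sets, and bounded measurable payoffs has a subgame-perfect equilibrium (Mertens and Parthasarathy, 2003; Solan, 1998). □

For $\omega\in\theta$, let $U_t=\sum_{\omega'\ne\omega}\pi(\omega')\ell_t(\omega')/[\pi(\omega)\ell_t(\omega)]$ be the posterior odds against $\omega$.

**Lemma 2.** *Let $\theta$ be regular and $\omega\in\theta$. There are $C<\infty$ and $\beta_0<1$ such that, under every strategy:*

*(i) $\mathbb P^\omega(\sup_{s\ge t}U_s\ge z)\le C\beta_0^t/\sqrt z$ for all $t$ and $z>0$.*

*(ii) For every DGP $q$, the ratio $\ell_t(q)/\ell_t(\omega)$ converges $\mathbb P^\omega$-almost surely. Its limit is zero if $q$ and $\omega$ differ at an action used infinitely often.*

*Proof.* Distinct densities satisfy $\int\sqrt{qq'}<1$. Let $\beta_0<1$ bound this integral over all actions and all pairs of distinct DGPs in $\theta$. Subadditivity of the square root gives $\mathbb E^\omega\sqrt{U_t}\le C\beta_0^t$. Since $\sqrt{U_t}$ is a supermartingale, (i) follows from Ville's inequality.

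For (ii), write the ratio as a product over actions of partial products along $(y_{a,i})_i$. Each sequence of partial products is a nonnegative martingale and converges. If the DGPs differ at $a$, the expected square root tends to zero, so the limit is zero. □

**Lemma 3.** *Fix an action $a$, a DGP $q$, a number $z$, a compact set $J$, and $\eta>0$. There is a continuous density $\varphi$, with compact support disjoint from $J$, such that*

$$
\int u(a,\cdot)\varphi=z,\qquad \int_{\operatorname{supp}\varphi}q(\cdot|a)\le\eta,\qquad \int\ln\Big(1+\frac{\varphi}{q(\cdot|a)}\Big)q^*(\cdot|a)\le\eta .
$$

*Proof.* By Assumption 1, there are $y,y'\notin J$ with $u(a,y)<z<u(a,y')$. Take continuous densities of height $O(s^{-d})$ on the balls of radius $s$ around these points. For small $s$, some convex combination of them has expected payoff $z$. The other two integrals are $O(s^d)$ and $O(s^d\ln(1/s))$. □

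I call such a density a *spike*. By placing any positive mass on a spike, a DGP can give an action any expected payoff. Each density constructed below has a ratio to a given DGP that is bounded above and away from zero, so the integrability requirements are met.

## B Proofs of Main Results

### B.1 Proof of Theorem 1

**Part (i).** Let $\Psi=\sum_\omega\pi(\omega)\psi_\delta(\omega)$, and pick $\alpha_1\in(1/\Psi,\alpha)$. Define

$$
M_t=\frac{\ell_t(\theta')}{\sum_\omega\pi(\omega)\psi_\delta(\omega)\ell_t(\omega)}\ \ge\ \lambda_t .
$$

This is a martingale under $\Psi^{-1}\sum_\omega\pi(\omega)\psi_\delta(\omega)\mathbb P^\omega$, and $M_0=1/\Psi$. By (F1), the event $F=\{\sup_tM_t\le\alpha_1\}$ has positive $\mathbb P^\omega$-probability for some $\omega$ with $\psi_\delta(\omega)>0$. No switch occurs on $F$.

Choose $I\subseteq\mathcal A$ such that, with positive $\mathbb P^\omega$-probability, $F$ occurs and $I$ is the set of actions used infinitely often. Call this event $F_I$. By (F2), it suffices to show that $\omega$ is right about every action in $I$.

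The following limits hold $\mathbb P^\omega$-almost surely on $F_I$. Let $X_t=\ell_t(\theta')/[\pi(\omega)\ell_t(\omega)]\ge\lambda_t$. By Lemma 2, $U_t\to0$ and $X_t$ converges. Since $X_t/M_t\to\psi_\delta(\omega)$, the limit is at most $\alpha_1\psi_\delta(\omega)$. Let $e$ minimize $\Delta_\omega$ over $I$, and consider two deviations at $h_t$.

- *Play $e$ whenever in control.* The terms of $X$ from DGPs that agree with $\omega$ at $e$ stay constant until a switch, and their sum is at most $\alpha_1+o(1)$. The other terms form a martingale that starts at $o(1)$, by Lemma 2(ii). A switch therefore has probability $o(1)$, and the $\omega$-loss is at most $\Delta_\omega(e)+o(1)$.
- *Play $a(\omega)$ whenever in control.* A switch has probability at most $X_t/\alpha$, and there is no loss in the current period. The $\omega$-loss is at most $\delta\overline\Delta_\omega X_t/\alpha$.

By Lévy's zero–one law, the probability given $(h_t,a_t)$ that all future actions lie in $I$ tends to one. So the $\omega$-loss of $a_t$ is at least $(1-\delta)\Delta_\omega(a_t)+\delta\Delta_\omega(e)-o(1)$. By (F3) and the first deviation, every action in $I$ has cost $\Delta_\omega(e)$. The second deviation then gives

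$$
\Delta_\omega(e)\le\frac{\alpha_1}{\alpha}\,\delta\overline\Delta_\omega\psi_\delta(\omega)<\underline\Delta_\omega .
$$

Hence $\omega$ is right about every action in $I$.

**Part (ii).** The hypothesis gives an action $b$ about which $\omega$ is wrong, with $\alpha\Delta_\omega(b)<\delta\overline\Delta_\omega$. Using spikes at the other actions, choose a DGP $\hat q$ that is right about $b$ and makes $b$ optimal. Against the competing model of Proposition 1, only $b$ is played. Thus $\lambda_t$ is at least a constant times $\ell_t(q^*)/\ell_t(\omega)$, which tends to infinity $\mathbb P^*$-almost surely. □

### B.2 Proof of Proposition 1

Write $q=q_\omega$ and $\Delta=\Delta_\omega$. Let $c$ maximize $\Delta$, so that $\Delta(c)>\Delta(b)$, and let $E=\mathcal A\setminus\{b,c\}$.

**Construction.** Choose $p\in(0,1/\alpha)$, $\eta\in(0,1/2)$, and an integer $n$ such that

$$
\delta p(1-2\eta)(1-\delta^n)\Delta(c)>\Delta(b),\qquad(\eta+\delta^n)\Delta(b)<(1-\delta)\big(\Delta(c)-\Delta(b)\big).\tag{1}
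$$

Let $K=\alpha/\eta$. Choose $w\in(\max\{\alpha p,1/\alpha\},1)$ and $\alpha'\in(\alpha,w/p)$. The competing model puts weight $w$ on a DGP $D$, and weight $(1-w)/2$ on each of $\hat q$ and a DGP $B$. Both $D$ and $B$ equal $q$ at $b$. The role of $D$ is to threaten, and the role of $B$ is to keep the $\theta'$-self at $b$.

For $a\in E$, take a closed ball $J_a$ with probability $p$ under $q(\cdot|a)$. Since $p\alpha'/w<1$, we can choose $D(\cdot|a)$ with $D/q\ge\alpha'/w$ on $J_a$. Let $\bar u\ge1$ bound $|u_q|$, $|u_{\hat q}|$, and $|u_D(a)|$ for $a\ne c$. Let $G\ge1$ bound $\hat q/q$ on the balls $J_a$. Choose $H>\bar u$ and then $M>\bar u$ so that

$$
(1-\delta)(H-\bar u)>2+\frac{2\bar uKG}{\eta},\qquad \frac{1-w}{2}(1-\delta)(M-\bar u)>H+\bar u.\tag{2}
$$

Put $\xi=\eta/[K(M+\bar u)]$. For $a\ne b$, let $B(\cdot|a)=\xi q(\cdot|a)+(1-\xi)\varphi_a$, where the spike makes $u_B(a)=-M$ and avoids $J_a$ if $a\in E$.

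Finally, let $D(\cdot|c)=(1-\mu)q(\cdot|c)+\mu\varphi$, where the spike makes $u_D(c)=H$. To choose $\mu$, fix $k$ with $\delta^k(H+\bar u)\le1$. Then take $\mu>0$ so small that $(1-\mu)^k\ge1/\alpha$ and $\alpha'(1-\mu)^{2n+1}>\alpha$.

Let $x^D$, $x^B$, and $\hat x$ be the prior weights of the three DGPs times their likelihood ratios to $q$. These are $\mathbb P^\omega$-martingales with sum $\lambda$. The $\theta'$-self's posterior is proportional to them.

**Step 1.** *If the $\theta'$-self is in control, $x^D\ge1$, $\hat x\le KG/\eta$, and $x^B\le K\xi/\eta$, she plays $c$.*

By playing $c$ whenever in control, she keeps control for at least $k$ periods and earns at least $H-1$ under $D$. Any other first action earns at most $H-(1-\delta)(H-\bar u)$ under $D$. Weighting by $(x^D,\hat x,x^B)$, the advantage of the first plan is at least

$$
x^D\big[(1-\delta)(H-\bar u)-1\big]-2\bar u\hat x-(M+\bar u)x^B,
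$$

which is positive by (2).

**Step 2.** *If $x^D\ge w(1-\mu)^{n+1}$ and $\hat x+x^B\le K$, every $a\in E$ has $\omega$-loss above $\Delta(b)$, whoever plays it.*

The outcome lies in $J_a$ with probability $p$. In that case, $x^D\ge\alpha'(1-\mu)^{n+1}$, $\hat x\le KG$, and $x^B\le K\xi$. By Ville's inequality, with conditional probability at least $1-2\eta$, the last two processes never exceed the bounds in Step 1. Moreover, $x^D$ stays above $\alpha$ through $n$ uses of $c$. So $c$ is played for the next $n$ periods, and (1) gives the claim.

**Step 3.** *If only $b$ has been played and the $\theta'$-self is in control, she plays $b$.*

If $\hat q$ equals $q$ at $b$, then $\lambda=1$ at all such histories and she is never in control. Otherwise, $b$ is optimal under $\hat q$. Playing $b$ forever keeps her in control, because $\lambda\ge w>1/\alpha$. Any other first action gains at most $H+\bar u$ under $D$, gains nothing under $\hat q$, and loses at least $(1-\delta)(M-\bar u)$ under $B$. By (2), it is strictly worse.

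**Step 4.** *If only $b$ has been played and the $\theta$-self is in control, she plays $b$.*

By Step 3, playing $b$ whenever in control has $\omega$-loss exactly $\Delta(b)$. Since $\lambda\le\alpha\le K$, Step 2 rules out the actions in $E$.

Suppose she plays $c$. Until an action in $E$ is used, the flow cost is at least $\Delta(b)$. With probability at least $1-\eta$, the sum $\hat x+x^B$ never exceeds $K$. If the first action in $E$ comes within the next $n$ periods and this bound holds at that date, Step 2 applies to it. The $\omega$-loss of $c$ is therefore at least

$$
(1-\delta)\Delta(c)+\delta(1-\eta-\delta^n)\Delta(b),
$$

which exceeds $\Delta(b)$ by (1). Steps 3 and 4 prove the proposition. □

### B.3 Proof of Proposition 2

Until her first switch, the agent follows an optimal policy for $\theta$. It suffices to let her follow this policy forever and bound the probability of $F=\{\lambda_t\le\alpha\text{ for all }t\}$. Let $s=1-1/[\alpha\pi(C^\theta)]>0$. Apply (F1) to $\ell_t(\theta')/\sum_{\omega\in C^\theta}\pi(\omega)\ell_t(\omega)\ge\lambda_t$. This gives $\mathbb P^\omega(F)\ge s$ for some $\omega\in C^\theta$.

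Let $\nu$ be the number of periods with $a_t\ne a(\omega)$. I first bound $\mathbb E^\omega\nu$. Below, $C$ denotes constants that depend only on $\theta$ and $u$.

By Lemma 2(i), the myopic policy has expected undiscounted total cost at most $C$ under each DGP in $\theta$. An optimal policy does at least as well on average, so $\sum_t\delta^t\,\mathbb P^\omega(a_t\ne a(\omega))\le C$. Let $t_0=\lfloor1/(1-\delta)\rfloor$. Since $\delta^t\ge1/e$ for $t<t_0$, these periods contribute at most $C$ to $\mathbb E^\omega\nu$.

An optimal policy plays $a(\omega)$ when $U_t<(1-\delta)/C$, since any other action is then worse than playing $a(\omega)$ forever. By Lemma 2(i), the periods $t\ge t_0$ contribute at most $C\beta_0^{t_0}/\sqrt{1-\delta}$, which is bounded in $\delta$.

Hence $\mathbb P^\omega(\nu>n_0)\le s/4$ for some $n_0$ independent of $\delta$ and $\theta'$. On $\{\nu\le n_0\}$, the density in (F2) is at most

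$$
\prod_{a\ne a(\omega)}\ \prod_{i\le n_0}\max\Big\{1,\frac{q_\omega(y_{a,i}|a)}{q^*(y_{a,i}|a)}\Big\}.
$$

Choose $K$ so that, for each $\omega\in C^\theta$, this product exceeds $K$ with $\mathbb P^\omega$-probability at most $s/4$. Then $\mathbb P^*(F)\ge s/(2K)$. □

### B.4 Proof of Theorem 2(i)

Let $\varepsilon=1-\delta$ be small, and set

$$
\zeta=\varepsilon^{0.35},\quad\rho=\varepsilon^{0.4},\quad\kappa=\varepsilon^{0.52},\quad r=\varepsilon^{0.55},\quad N=\lceil\varepsilon^{-0.42}\rceil,\quad T=\lceil\varepsilon^{-1.02}\rceil .
$$

All $O(\cdot)$ and $o(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform over histories and equilibria.

**Construction.** Fix $\omega\in\theta$. Choose an action $b$ about which $\omega$ is wrong, and a penalty action $c\notin\{b,a(\omega)\}$. Write $\Delta=\Delta_\omega(c)>0$. An action other than $c$ is a *test* if $\omega$ is wrong about it, and *exposed* if $\omega$ is right about it.

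If $\omega$ is wrong about $a$, then $q_\omega(\cdot|a)$ and $q^*(\cdot|a)$ are linearly independent. Any pair of means $(\mathbb E^\omega f,\mathbb E^*f)$ is then attained by a bounded continuous function $f$. Define a function $v_a$ for each action as follows.

- *Penalty action.* Let $v_c=\kappa f_c$. Here $f_c=0$ if $\omega$ is right about $c$. Otherwise, $\mathbb E^\omega f_c=0$ and $\mathbb E^*f_c=1$.
- *Tests.* Let $v_a=\rho f_a$, where $\mathbb E^\omega f_a=-1$ and $\mathbb E^*f_a=1$. Fix $\gamma>0$ so small that $\beta:=\mathbb E^\omega e^{\gamma f_b}<1$.
- *Exposed actions.* Let $v_a=\zeta k_a+j_a-\mathbb E^\omega j_a-r$. Here $k_a$ is bounded and continuous, has mean zero, and is at least 1 with probability at least $(1+\beta)/2$. The function $j_a$ is continuous with values in $[0,\alpha^2]$. It equals $\alpha^2$ with probability at least $r$ and is positive with probability at most $2r$. These means and probabilities refer to $q_\omega(\cdot|a)=q^*(\cdot|a)$.

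The functions $f_a$ and $k_a$ do not depend on $\varepsilon$. The perturbed DGP $\hat\omega$ has densities

$$
q_{\hat\omega}(\cdot|a)=(1+v_a)\,q_\omega(\cdot|a)+\mu_a\varphi_a,\qquad \mu_a=-\mathbb E^\omega v_a .
$$

Thus $\mu_c=0$, and $\mu_a\in\{\rho,r\}$ for $a\ne c$. For $a\ne c$, take the spike from Lemma 3 with $\eta=\varepsilon^2$, chosen so that $u_{\hat\omega}(a)=u_{\hat\omega}(c)-1$.

The competing model puts weight $\pi(\omega)$ on $\hat\omega$. Its expected payoffs are bounded uniformly in $\varepsilon$, and each perturbation is $O(\zeta)$ in total variation.

For each $\omega$, define

$$
R_t=\frac{\ell_t(\hat\omega)}{\ell_t(\omega)},\qquad Z_t=\frac{\sum_{\omega'\ne\omega}\pi(\omega')\,[\ell_t(\omega')+\ell_t(\hat\omega')]}{\pi(\omega)\ell_t(\omega)} .
$$

Both are $\mathbb P^\omega$-martingales, and

$$
\frac{R_t}{1+Z_t}\le\lambda_t\le R_t+Z_t.\tag{3}
$$

Steps 1–3 describe behavior when $Z_t$ is small. Steps 4–6 turn to the true measure.

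**Step 1.** *If $m_t=\theta'$, $Z_t\le\varepsilon^3$, and $R_t\ge\alpha^{-1/2}$, the agent plays $c$.*

The $\theta'$-self's odds against $\hat\omega$ are at most $Z_t/R_t=O(\varepsilon^3)$. Suppose she plays $c$ whenever in control, and work under $\mathbb P^{\hat\omega}$. While $c$ is played, the increments of $\ln R$ are $O(\kappa)$ and have nonnegative mean. Since $\kappa^2T=O(\varepsilon^{0.02})$, Hoeffding's maximal inequality shows that $R$ stays above $\alpha^{-3/4}$ through $T$ such periods, except with probability $O(\varepsilon^3)$. The martingale $Z/R$ stays below $\alpha-\alpha^{3/4}$, except with probability $O(\varepsilon^3)$.

On these events, $1/\lambda\le1/R+Z/R\le\alpha$, so she keeps control for $T$ periods. Since $\delta^T=O(\varepsilon^3)$, the $\hat\omega$-loss of this plan is $O(\varepsilon^3)$. Any action other than $c$ has $\hat\omega$-loss at least $\varepsilon$. The claim follows from (F3).

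**Step 2.** *If $m_t=\theta'$, $Z_t\le\varepsilon^4$, and $R_t\ge1$, the $\omega$-loss is $\Delta+o(1)$, whatever the $\theta$-self does.*

Under $\mathbb P^\omega$, the increments of $\ln R$ at $c$ are $O(\kappa)$ with mean $O(\kappa^2)$. Since $\kappa^2T\to0$, the process $R$ stays above $\alpha^{-1/2}$ through $T$ uses of $c$ with probability $1-o(1)$. Also, $Z$ stays below $\varepsilon^3$ with probability at least $1-\varepsilon$. On these events, (3) and Step 1 imply that $c$ is played for $T$ periods.

**Step 3.** *If $m_t=\theta$, $Z_t\le\varepsilon^6$, and $R_t\ge\alpha^{-1/2}$, the agent plays no exposed action, and the equilibrium $\omega$-loss is at most $\beta\Delta+o(1)$.*

Work under $\mathbb P^\omega$. By (3), $R_t\le\alpha(1+\varepsilon^6)$. Except with probability $\varepsilon^2$, the process $Z$ stays below $\varepsilon^4$. A switch then requires $R\ge\alpha-\varepsilon^4$, and Step 2 applies when it occurs.

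Consider the deviation that plays $b$ for $N$ periods and then $a(\omega)$ forever, until the first switch. Its loss before a switch is $O(\varepsilon N)=O(\varepsilon^{0.58})$. Except with probability $N\varepsilon^2$, no outcome of the $N$ tests lies in the support of the spike. In that case $R$ coincides during the tests with the process $\tilde R$ that starts at $R_t$ and has factors $1+\rho f_b$.

Since $\mathbb E^\omega(1+\rho f_b)^{\gamma/\rho}\le\beta$, the process $\tilde R^{\gamma/\rho}$ is a supermartingale. Apply Ville's inequality from the end of the first test. It shows that $\tilde R$ reaches $\alpha-\varepsilon^4$ after one or more tests with probability at most

$$
\beta\Big(\frac{R_t}{\alpha-\varepsilon^4}\Big)^{\gamma/\rho}=\beta\Big(\frac{R_t}{\alpha}\Big)^{\gamma/\rho}(1+o(1)).
$$

After the $N$ tests, $\tilde R$ has mean $R_t(1-\rho)^N=O(\varepsilon)$. By Ville's inequality for $R$, later switches add $O(\varepsilon)$ to the probability of a switch. By (F3), every action used in equilibrium therefore has $\omega$-loss at most

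$$
\beta\,(R_t/\alpha)^{\gamma/\rho}\,(\Delta+o(1))+O(\varepsilon^{0.58}).\tag{4}
$$

This is at most $\beta\Delta+o(1)$, which is the second claim. For the first, let $a$ be exposed and distinguish two cases.

- Suppose $R_t\ge\alpha(1-\zeta/2)$. If $k_a(y_t)\ge1$, then $R_{t+1}\ge R_t(1+\zeta-O(r))\ge\alpha(1+\zeta/3)$. This triggers a switch whenever $Z_{t+1}\le\varepsilon^4$. By Step 2, the $\omega$-loss of $a$ is at least $\frac{1+\beta}{2}\Delta-o(1)$, which exceeds (4).
- Suppose $R_t<\alpha(1-\zeta/2)$. Then (4) is $O(\varepsilon^{0.58})$, because $\zeta/\rho=\varepsilon^{-0.05}$. If $j_a(y_t)=\alpha^2$, then $R_{t+1}\ge\alpha^{3/2}$, which again triggers a switch whenever $Z_{t+1}\le\varepsilon^4$. The $\omega$-loss of $a$ is at least $\delta(r-\varepsilon^2)(\Delta-o(1))$. This exceeds (4), since $r=\varepsilon^{0.55}$.

**Step 4.** Let $n_t^W$, $n_t^R$, and $n_t^E$ count the uses before $t$ of actions that are, respectively, wrong, right, and exposed for $\omega$. Put $\chi=\ln(1/\varepsilon)$.

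*There are constants $\eta,K>0$ and events $G_\varepsilon$, determined by the sequences $(y_{a,i})$, with $\mathbb P^*(G_\varepsilon)\to1$. On $G_\varepsilon$, for every $\omega$, every $t$, and every sequence of actions,*

$$
\ln Z_t\le-\eta n_t^R+Kn_t^W+K\chi,\tag{5}
$$

$$
\ln R_t\ge\tfrac12\kappa n_t^W-Krn_t^E-o(1).\tag{6}
$$

For (5), which is trivial if $\theta$ has one DGP, note that $\ln(q_{\omega'}/q_\omega)$ has a finite true mean at every action. By regularity, there is $\eta>0$ such that this mean is at most $-3\eta$ whenever $\omega'\ne\omega$ and $\omega$ is right about the action. By the strong law, with probability tending to one, the sum of the first $n$ such terms is at most $n(\text{mean}+\eta)+\chi$ for all $n$.

Next, at every action, $\mathbb E^*\ln^+(q_{\hat\omega}/q_\omega)\le\mathbb E^*|v_a|+\varepsilon^2\to0$. For nonnegative i.i.d. variables, the maximal ergodic inequality gives $\mathbb P(\sup_nn^{-1}\sum_{i\le n}X_i>\eta)\le\mathbb EX_1/\eta$. So with probability tending to one, the first $n$ values of $\ln(q_{\hat\omega}/q_\omega)$ sum to at most $\eta n$, for every $n$, every action, and every DGP of $\theta$. Adding these bounds over actions gives (5).

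For (6), we have $q_{\hat\omega}/q_\omega\ge1+\underline v_a$. Here $\underline v_a$ is $\kappa f_c$, $\rho f_a$, or $\zeta k_a-(2\alpha^2+1)r$, according to the type of action. Its absolute value is $O(z)$, with $z=\kappa$, $\rho$, or $\zeta$. Since $\chi z\to0$,

$$
\mathbb E^*(1+\underline v_a)^{-\chi}\le\exp\big(-\chi\,\mathbb E^*\underline v_a+O(\chi^2z^2)\big).
$$

By Ville's inequality, with probability at least $1-e^{-\sqrt\chi}$, for all $n$,

$$
\sum_{i\le n}\ln\big(1+\underline v_a(y_{a,i})\big)\ge n\big(\mathbb E^*\underline v_a-O(\chi z^2)\big)-\chi^{-1/2}.
$$

The coefficient of $n$ is at least $\kappa/2$ at wrong actions. It is at least $-O(r)$ at exposed actions, because $\chi\zeta^2=o(r)$. If $\omega$ is right about $c$, that action leaves $R$ unchanged. Summing over actions gives (6).

**Step 5.** *In every equilibrium, almost surely on $G_\varepsilon$, for all $\omega$ and $t$,*

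$$
n_t^E\le K'(n_t^W+\chi)+1\qquad\text{and}\qquad\ln R_t\ge\tfrac14\kappa n_t^W-o(1),\tag{7}
$$

*where $K'=(K+6)/\eta$.*

The first inequality implies the second by (6), since $r=o(\kappa)$ and $r\chi\to0$. I prove the first by induction. It holds at $t=0$. If it holds at $t$, then $R_t\ge\alpha^{-1/2}$. If $Z_t\le\varepsilon^6$, Steps 1 and 3 show that neither self plays an exposed action. If $Z_t>\varepsilon^6$, then (5) gives $n_t^E\le n_t^R\le K'(n_t^W+\chi)$. In both cases, the inequality holds at $t+1$.

**Step 6.** *Almost surely on $G_\varepsilon$, model $\theta$ does not survive.*

If $n_t^W\to\infty$ for every $\omega$, then every $R_t$ tends to infinity by (7). The Bayes factor is a weighted average of these ratios, so $\lambda_t\to\infty$.

Otherwise, $n_t^W$ is bounded for some $\omega$. By (7), so is $n_t^E$. Eventually only the penalty action $c$ of $\omega$ is played, and $\omega$ is right about it. By (5), $Z_t\to0$. Survival then requires that, for some $s$, the event

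$$
F_s=\{m_t=\theta,\ a_t=c,\ R_t\ge\alpha^{-1/2}\text{ for all }t\ge s,\text{ and }Z_t\to0\}
$$

occurs. By Lévy's zero–one law, the equilibrium $\omega$-loss tends to $\Delta$, $\mathbb P^\omega$-almost surely on $F_s$. But for small $\varepsilon$, Step 3 bounds it by $\frac{1+\beta}{2}\Delta$ at all late dates. Hence $\mathbb P^\omega(F_s)=0$, and $\mathbb P^*(F_s)=0$ by (F2).

In every equilibrium, $\theta$ therefore survives with probability at most $1-\mathbb P^*(G_\varepsilon)$, which tends to zero. □

### B.5 Proof of Theorem 2(ii)

**Lower bound.** We have $\lambda_t\le\ell_t(\theta')/[p^*\ell_t(q^*)]$. By (F1), a switch ever occurs with probability at most $1/(\alpha p^*)$, under any strategy.

**Upper bound.** Let $U_t$ be the odds against $q^*$ within $\theta$. By Lemma 2, $U_t\to0$ almost surely. If $\alpha p^*<1$, take $\theta'=\{q^*\}$. Then $\lambda_t\to1/p^*>\alpha$, so $S(\delta)=0$.

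Now let $\alpha p^*\ge1$. Fix $\eta>0$, a positive $\eta'<\min\{\eta,(\alpha-1)(1-\delta)\}$, and an action $c$ that is suboptimal under $q^*$. Let $\theta'=\{D\}$, where $D$ is right about $c$ and

$$
D(\cdot|a)=(1+\rho k_a-\rho^3)\,q^*(\cdot|a)+\rho^3\varphi_a\qquad(a\ne c).
$$

Here $\rho>0$ is small, and $k_a$ is a nonzero bounded continuous function with true mean zero. The spike makes $u_D(a)=u_D(c)-1$. With $R_t=\ell_t(D)/\ell_t(q^*)$, we have $\lambda_t=R_t/[p^*(1+U_t)]$.

**Step 1.** *If $m_t=\theta'$, $R_t\ge p^*$, and $U_t\le\eta'$, the agent plays $c$.*

While she plays $c$, the ratio $R$ is constant and $U$ is a martingale under $D$. She loses control only if $U$ exceeds $\alpha-1$. The $D$-loss of this plan is thus at most $\eta'/(\alpha-1)<1-\delta$. Any other action has $D$-loss at least $1-\delta$.

**Step 2.** *The probability that $\theta$ survives and only $c$ is eventually played is zero.*

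On that event, the equilibrium $q^*$-loss tends to $\Delta_{q^*}(c)$ by Lévy's zero–one law. Let the $\theta$-self deviate at a late date by playing $a(q^*)$ once and then $c$ whenever in control. With conditional probability tending to one, $U$ stays below $\eta'$. A switch to $\theta'$ requires $R>\alpha p^*$, so by Step 1 all later actions are then $c$. The $q^*$-loss of the deviation tends to $\delta\Delta_{q^*}(c)$, contradicting (F3).

**Step 3.** *$S(\delta)\le1-1/(\alpha p^*)$.*

Let $\tilde R_t\le R_t$ be the product of the factors $1+\rho k_{a_s}(y_s)-\rho^3$ over periods $s<t$ with $a_s\ne c$. Let $x=(1+\eta)\alpha p^*$, and let $\tau$ be the first time that $\tilde R_t\ge x$. For small $\rho$,

$$
\mathbb E^*(1+\rho k_a-\rho^3)^{1+\eta}=1+\tfrac12\eta(1+\eta)\rho^2\,\mathbb E^*k_a^2+O(\rho^3)\ge1 .
$$

So $\tilde R_{t\wedge\tau}^{1+\eta}$ is a submartingale that starts at 1 and is bounded by $[x(1+O(\rho))]^{1+\eta}$. If actions other than $c$ are used infinitely often, then $\tilde R_t\to0$ by the strong law. Bounded convergence gives

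$$
\mathbb P^*(\tau<\infty\text{, or only }c\text{ is eventually played})\ge[x(1+O(\rho))]^{-(1+\eta)} .
$$

The time $\tau$ is at least of order $1/\rho$. By Lemma 2(i), the probability that $\tau<\infty$ and $\sup_{t\ge\tau}U_t>\eta'$ tends to zero with $\rho$, uniformly over strategies. Outside this event, $\tau<\infty$ implies $\lambda_\tau>\alpha$. By Step 1, $c$ is then played forever and $\lambda_t$ stays above $\alpha$.

Together with Step 2, this bounds the survival probability in every equilibrium by $1-x^{-(1+\eta)}+o(1)$ as $\rho\to0$. Letting $\rho\to0$ and then $\eta\to0$ completes the proof. □
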